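\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\AAA}{\texttt{AAA}}

\begin{document}
\title{How Long Can Adjusted Anderson Acceleration Run Without Restart? Matching Bounds on Smooth Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Lin, Chang and Zhang introduced Adjusted Anderson Acceleration (\AAA), in a greedy and a random version, as a method that is stable without a restart. We determine how long this stability lasts when the method starts from the identity matrix and is applied to a continuously differentiable contraction with constant $q$. As $q\to0$, in the worst case over all dimensions, the error decreases for $\Theta(q^{-2})$ steps of the greedy version and, with probability at least $1/2$, for $\exp(\Theta(q^{-2}))$ steps of the random version. In dimension $n$, the greedy version converges globally if $q\le 1/(13\sqrt n)$, but it can cycle on a smooth strongly convex function with condition number $1+\cO(n^{-1/2})$. For the random version, the approximate Jacobian moves by $\cO(q\sqrt{\log K})$ in the spectral norm during $K$ steps, with high probability and in every dimension. We construct smooth contractions, in high dimension, on which this order is attained with probability at least $9/10$, both by the approximate Jacobian and by the ratio of two consecutive errors.
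\end{abstract}

\section{Introduction}

We consider a system of nonlinear equations in fixed-point form,
\begin{equation}\label{eq:prob}
F(x)=x-G(x)=0,
\end{equation}
where $G:\RR^n\to\RR^n$ is a continuously differentiable contraction with constant $q<1$. We write $J(x)$ for the Jacobian of $F$. The plain iteration $x_{k+1}=G(x_k)$ reduces the error at every step. Anderson's acceleration \cite{And,FS} and Broyden's method \cite{Bro} try to do better by taking steps $x_{k+1}=x_k-B_k^{-1}F(x_k)$, with a matrix $B_k$ learned during the run. Type-I Anderson acceleration builds $B_k$ from past steps, and it is restarted when these become nearly dependent \cite{GS,ZOB}.

Ye, Lin, Chang and Zhang \cite{YLCZ} proposed Adjusted Anderson Acceleration (\AAA) in order to obtain stability with no restart. Following the greedy and random quasi-Newton methods of \cite{RN,LYZ}, it corrects $B_k$ along a greedily chosen coordinate vector or along a Gaussian vector. They proved local $n$-step super quadratic convergence for both versions. The update belongs to the adjoint Broyden family of Schlenkrich, Griewank and Walther, whose local convergence and R-order were studied for other directions in \cite{SGW,GSW}.

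These analyses concern a neighborhood of the solution, where the total variation of the Jacobians along the run is small. They do not say whether a restart is needed while the Jacobian is still changing. In that phase $B_k$ combines pieces of many different Jacobians, and it may end up far from all of them. For problem \eqref{eq:prob} with $B_0=I$, the estimates of \cite{YLCZ} bound $\norm{B_k-I}$ only by $\cO(q\sqrt n\min\{k,n\})$, and they do not distinguish the two versions. For classical Anderson acceleration with a finite window, the global behavior is now understood. Mai and Johansson \cite{MJ} found a cycle with memory one. Quartz, Liu and De Sterck \cite{QLD} determined the threshold in $q$ for memory one, and showed that every larger memory can diverge for every $q>0$. Their arguments concern least-squares mixing weights, which \AAA{} does not have.

This paper gives upper bounds and matching examples for both versions of \AAA{} with $B_0=I$.
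\begin{enumerate}
\item The greedy version satisfies $\norm{B_k-I}\le q\sqrt{\min\{k,10n\}}$, and it converges globally if $q\le1/(13\sqrt n)$ (Theorem~\ref{thm:gup}). If $q\sqrt n$ exceeds an absolute constant, it can cycle with period $\cO(q^{-2})$. This happens on a smooth strongly convex problem, starting from the exact Hessian (Theorem~\ref{thm:cycle}).
\item In every dimension, the random version satisfies $\max_{k\le K}\norm{B_k-I}\le 3q\sqrt{\ln(1+K/p)}$ with probability at least $1-p$ (Theorem~\ref{thm:rup}). For small $q$ and a Lipschitz Jacobian, this gives convergence with high probability from a ball whose radius is doubly exponential in $q^{-2}$ (Corollary~\ref{cor:radius}).
\item The logarithm cannot be removed. For every $q\in(0,1)$ and every large $K$, there is a smooth $q$-contraction on which, with probability at least $9/10$, some step $k\le K$ of the random version multiplies the error by $\Omega(q\sqrt{\ln K})$ (Theorem~\ref{thm:rlow}). The map is fixed before the random directions are drawn. Its dimension depends on $K$ and $q$.
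\end{enumerate}
Thus, uniformly in the dimension, the error is guaranteed to decrease for $\Theta(q^{-2})$ greedy steps and for $\exp(\Theta(q^{-2}))$ random steps (Corollary~\ref{cor:horizon}). All results are in exact arithmetic. Our examples satisfy the two standing assumptions of \cite{YLCZ} but start outside its local region, so they do not contradict its local theorem.

Several ideas come from elsewhere. For a constant Jacobian, the greedy update is column-pivoted QR factorization \cite{BG} and the random update is the randomized range finder \cite{HMT}. It is known that greedy pivoting can overlook a large component spread over many columns \cite{CETW}. Our cycle makes the update itself create such a component. The upper bound for the random version uses a trace exponential and the Golden--Thompson inequality, as in \cite{AW}. Its increments are not centered, and the new ingredient is a dimension-free comparison between what one update removes and what it adds. The lower bound is modeled on the cup game of Dietz and Sleator \cite{DS}, in which a logarithmic backlog is built on a shrinking set of cups. Here singular values play the role of the cups.

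\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. Singular values $\sigma_i(A)$ and eigenvalues $\lambda_i(A)$ of symmetric matrices are listed in decreasing order. The coordinate vectors are $e_i$, and $A\oplus A'$ is a block diagonal matrix. The letters $c$ and $C$, and the constants in $\cO$, $\Omega$ and $\Theta$, are positive and absolute.

Fix a smooth $\chi_0:\RR\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. In any dimension, put $\chi(y)=\chi_0(\norm y^2)$. This cutoff vanishes for $\norm y\ge1/2$, and its first three derivatives have operator norms $\cO(1)$.

\subsection{Two Assumptions}

\begin{assume}\label{ass:con}
The map $F$ is continuously differentiable, and $\norm{J(x)-I}\le q$ for all $x\in\RR^n$, where $0<q<1$.
\end{assume}

Equivalently, $G$ is a continuously differentiable $q$-contraction. Then \eqref{eq:prob} has a unique solution $x_*$, and $J_*=J(x_*)$ is nonsingular. We put $r_k=\norm{x_k-x_*}$.

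\begin{assume}\label{ass:lip}
There is an $M$ such that $\norm{J(x)-J_*}\le M\norm{x-x_*}$ for all $x$.
\end{assume}

Among our upper bounds, only Corollary~\ref{cor:radius} uses Assumption~\ref{ass:lip}. All our examples have bounded second derivatives. They therefore satisfy it, as well as its Frobenius version in \cite{YLCZ}.

\subsection{Adjusted Anderson Acceleration}

Throughout, $B_0=I$. One step of \AAA{} is
\[
x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k-u_ku_k^\top R_k,
\]
where $R_k=B_k-J(x_k)$ and $u_k=R_ks_k/\norm{R_ks_k}$. We set $u_k=0$ if $R_ks_k=0$. The \emph{greedy} version takes a coordinate vector $s_k$ that maximizes $\norm{R_ks_k}$. The \emph{random} version takes independent $s_k\sim\mathcal N(0,I_n)$.

Put $E_k=B_k-I$ and $D_k=J(x_k)-I$, so that $R_k=E_k-D_k$. The update becomes
\begin{equation}\label{eq:E}
E_{k+1}=(I-u_ku_k^\top)E_k+u_ku_k^\top D_k .
\end{equation}
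The two terms have orthogonal ranges, so
\begin{equation}\label{eq:gram}
E_{k+1}^\top E_{k+1}=E_k^\top(I-u_ku_k^\top)E_k+D_k^\top u_ku_k^\top D_k .
\end{equation}
We also study \eqref{eq:E} for sequences $D_k$ that are not given as Jacobians. If some $B_k$ is singular, the iteration stops. To keep all matrices defined, we then continue \eqref{eq:E} with $D_t=0$ for $t>k$.

\begin{defn}[Restart horizon]\label{def:hor}
The restart horizon of a version of \AAA{} at level $q$ is the supremum of the integers $K$ with the following property. For every $n$, every $F$ satisfying Assumption~\ref{ass:con} and every $x_0$, with probability at least $1/2$ the points $x_1,\dots,x_K$ are defined and $r_0\ge r_1\ge\dots\ge r_K$.
\end{defn}

The plain iteration has an infinite horizon. The next lemma holds for any choice of directions.

\begin{lemma}\label{lem:basic}
For every matrix $A$,
\begin{equation}\label{eq:det}
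\norm{B_{k+1}-A}^2\le\norm{B_k-A}^2+\norm{J(x_k)-A}^2 .
\end{equation}
Under Assumption~\ref{ass:con}, we have $\norm{E_k}_F\le q\sqrt k$. If also $\norm{E_k}\le1/4$, then $B_k$ is nonsingular and
\begin{equation}\label{eq:step}
r_{k+1}\le\tfrac43\left(\norm{E_k}+q\right)r_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $B_{k+1}-A=(I-u_ku_k^\top)(B_k-A)+u_ku_k^\top(J(x_k)-A)$. The two terms have orthogonal ranges, which gives \eqref{eq:det}. The trace of \eqref{eq:gram} is
\begin{equation}\label{eq:frob}
\norm{E_{k+1}}_F^2=\norm{E_k}_F^2-\|E_k^\top u_k\|^2+\|D_k^\top u_k\|^2 ,
\end{equation}
so $\norm{E_k}_F^2\le kq^2$. Finally, integration along the segment from $x_*$ to $x_k$ gives $F(x_k)=(I+\bar D)(x_k-x_*)$ with $\|\bar D\|\le q$. Hence $x_{k+1}-x_*=B_k^{-1}(E_k-\bar D)(x_k-x_*)$, and $\|B_k^{-1}\|\le4/3$.
\end{proof}

\section{Greedy \AAA{} Without Restart}

In this section we show that the threshold for global convergence of the greedy version has order $n^{-1/2}$. We first prove convergence below the threshold and then construct a cycle above it.

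\subsection{Global Convergence Below the Threshold}

\begin{thm}\label{thm:gup}
Under Assumption~\ref{ass:con}, the greedy version satisfies $\norm{E_k}_F\le q\sqrt{\min\{k,10n\}}$. If $q\le1/(13\sqrt n)$, then $r_{k+1}\le r_k/2$ for every $x_0$ and every $k$.
\end{thm}
\begin{proof}
Suppose that $\norm{E_k}_F\ge3q\sqrt n$. Since $\norm{D_k}_F\le q\sqrt n$, the greedy choice gives
\[
\|R_k^\top u_k\|\ge u_k^\top R_ks_k=\norm{R_ks_k}\ge\norm{R_k}_F/\sqrt n\ge2q .
\]
Therefore $\|E_k^\top u_k\|\ge q\ge\|D_k^\top u_k\|$, and \eqref{eq:frob} shows that $\norm{E_{k+1}}_F\le\norm{E_k}_F$. If instead $\norm{E_k}_F<3q\sqrt n$, then $\norm{E_{k+1}}_F^2\le(9n+1)q^2$. Induction and Lemma~\ref{lem:basic} give the first claim. The second follows from \eqref{eq:step}, because $\sqrt{10}/13<1/4$.
\end{proof}

\subsection{A Cycle on a Strongly Convex Problem}

\begin{thm}\label{thm:cycle}
There are absolute constants $c,C$ such that the following holds for all $q\in(0,1)$ and $n\ge Cq^{-2}$. There are $f\in C^\infty(\RR^n)$ and $x_0\ne0$ with these properties:
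\begin{enumerate}
\item $f(x)=\frac12\norm x^2$ near $0$ and outside a bounded set, $\|\nabla^2f-I\|\le q$ everywhere, and $\nabla^2f(x_0)=I$.
\item For $F=\nabla f$, the greedy sequence $(x_k,B_k)$ is well defined and periodic, with period $k_0\le Cq^{-2}$. In particular, $x_k$ does not converge to $x_*=0$.
\item $\norm{E_k}\ge cq\sqrt k$ for $2\le k<k_0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $m=4^\ell\ge256$, to be chosen at the end, and suppose that $n\ge m+2$. Put
\[
\mu=m^{-1/2},\qquad\varepsilon=\mu^{2m+2},\qquad\alpha=(1-\varepsilon)\mu .
\]
The $\ell$-th Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$ is orthogonal, has entries $\pm\mu$, and has row sums $1$. Let $g_1,\dots,g_m$ be its columns, padded with zeros. The vector $v=\mu\sum_ig_i$ equals $\mu(e_1+\dots+e_m)$. It is a unit vector, and $g_i^\top v=\mu$. Put $a=e_{m+1}$ and $b=e_{m+2}$.

\textbf{The matrices.} Let $D_0=D_{2m+1}=0$, and for $1\le i\le m$ let
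\[
D_{2i-1}=13\mu\,(g_ia^\top+ag_i^\top),\qquad D_{2i}=-\alpha\,(g_iv^\top+vg_i^\top-\mu g_ig_i^\top).
\]
These matrices are symmetric and have norm at most $13\mu<1$. Define $A_i=-\alpha(g_1+\dots+g_i)v^\top$, so that $\norm{A_i}=\alpha\sqrt i\le1$. We claim that the greedy recursion \eqref{eq:E} produces
\begin{equation}\label{eq:orbit}
E_{2i}=A_{i-1}+13\mu\,g_ia^\top,\qquad E_{2i+1}=A_i\qquad(1\le i\le m).
\end{equation}
We have $E_1=0=A_0$. Suppose that $E_{2i-1}=A_{i-1}$. Then $R_{2i-1}a=-13\mu g_i$, while every other column of $R_{2i-1}$ has norm at most $\mu+13\mu^2\le2\mu$. Hence $u_{2i-1}=-g_i$. Since $g_i^\top A_{i-1}=0$ and $g_i^\top D_{2i-1}=13\mu a^\top$, the first formula follows.

Next, $R_{2i}a=13\mu g_i$, while every other column of $R_{2i}$ has norm at most $\mu+3\mu^2\le2\mu$. Hence $u_{2i}=g_i$, and $g_i^\top D_{2i}=-\alpha v^\top$ gives the second formula.

The matrix $R_{2m+1}=A_m=-(1-\varepsilon)vv^\top$ has rank one. Thus $E_{2m+2}=0$, however ties are broken. All the matrices $B_k$ are nonsingular: we have $\det(I+A_i)=1-(1-\varepsilon)i/m>0$, and $B_{2i}$ is block triangular with the same determinant as $I+A_{i-1}$.

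\textbf{The function.} Put $x_0=v$ and $x_k=\mu^kb$ for $1\le k\le2m+1$. Put $y_k=x_{k+1}$ for $k\le2m$, and $y_{2m+1}=\varepsilon v$. Then $\norm{x_k}=\mu^k$ and $\norm{y_k}=\mu^{k+1}$. Define
\[
f(x)=\tfrac12\norm x^2+\sum_{k=0}^{2m+1}\chi\Big(\frac{x-x_k}{\mu^k}\Big)\Big[\tfrac12(x-x_k)^\top D_k(x-x_k)-y_k^\top(x-x_k)\Big].
\]
The summands have disjoint compact supports that avoid $0$. Hence $F(x_k)=x_k-y_k$ and $J(x_k)=I+D_k$. On the $k$-th support, the bracket is $\cO(\mu^{2k+1})$, its gradient is $\cO(\mu^{k+1})$ and its Hessian is $\cO(\mu)$. The first two derivatives of the cutoff are $\cO(\mu^{-k})$ and $\cO(\mu^{-2k})$. Therefore $\|\nabla^2f-I\|\le C_0\mu$ for an absolute constant $C_0\ge16$.

\textbf{The iterates.} The first step leads from $x_0$ to $y_0=x_1$. For $1\le k\le2m$, the residual $F(x_k)=x_k-x_{k+1}$ is a multiple of $b$, and $B_kb=b$. So the step from $x_k$ leads to $x_{k+1}$. Finally, $B_{2m+1}b=b$ and $B_{2m+1}v=\varepsilon v$ give
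\[
x_{2m+2}=x_{2m+1}-B_{2m+1}^{-1}(x_{2m+1}-\varepsilon v)=v=x_0 .
\]
The period is $k_0=2m+2$. Take for $m$ the least power of $4$ with $C_0\mu\le q$. Then $m\le4C_0^2q^{-2}$ and $\mu\ge q/(2C_0)$. The last assertion follows from \eqref{eq:orbit}, which gives $\norm{E_{2i+1}}=\alpha\sqrt i$ and $\norm{E_{2i}}=\max\{\alpha\sqrt{i-1},13\mu\}$.
\end{proof}

\begin{remark}
With $q$ of order $n^{-1/2}$, the function $f$ has condition number $1+\cO(n^{-1/2})$. In steps $1,\dots,2m$, the selected column is more than six times as long as any other. The same cycle therefore occurs for every rule that selects a column within a factor $6$ of the longest. This is the guarantee stated in \cite[Remark~4.1]{YLCZ} for the sketched implementation of the greedy rule.
\end{remark}

\section{Random \AAA{} Without Restart}

We first prove the dimension-free upper bound. The matching example then takes three steps. We obtain growth of order $\sqrt{\log K}$ when $D_k$ may depend on the whole matrix $E_k$. We next obtain it when $D_k$ depends only on rounded products of earlier matrices with fixed vectors. Finally, we build one smooth contraction whose iterates record these products.

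\subsection{A Dimension-Free Upper Bound}

In the next two lemmas, $E$ and $D$ are fixed, $\norm D\le1$, $R=E-D$, and $s$ is a standard Gaussian vector. The vector $u$ and the updated matrix $E_+$ are as in \eqref{eq:E}. We write a full singular value decomposition of $E$ as $\sum_i\sigma_iv_iz_i^\top$.

\begin{lemma}\label{lem:W}
Suppose that $R\ne0$, and let $W=\EE[uu^\top]$. If $\sigma_i\ge3$, then $v_i^\top Wv_i\ge\lambda_i(W)/4$.
\end{lemma}
\begin{proof}
Insert $\norm{Rs}^{-2}=\int_0^\infty e^{-t\norm{Rs}^2}dt$ in the definition of $W$ and evaluate the Gaussian integral. This gives
\[
W=\int_0^\infty\nu(t)\,R(I+2tR^\top R)^{-1}R^\top\,dt,\qquad\nu(t)=\det(I+2tR^\top R)^{-1/2}.
\]
The integrand is diagonal in a left singular basis of $R$, and $x\mapsto x/(1+2tx)$ is increasing. Since $\sigma_i(R)\le\sigma_i+1$, we obtain
\begin{equation}\label{eq:wi}
\lambda_i(W)=\int_0^\infty\frac{\nu(t)\,\sigma_i(R)^2}{1+2t\sigma_i(R)^2}\,dt\le\int_0^\infty\frac{\nu(t)\,(\sigma_i+1)^2}{1+2t(\sigma_i+1)^2}\,dt .
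\end{equation}
On the other hand, $v_i^\top Rz_i\ge\sigma_i-1$ and $\norm{Rz_i}\le\sigma_i+1$. The Cauchy--Schwarz inequality yields
\[
v_i^\top R(I+2tR^\top R)^{-1}R^\top v_i\ge\frac{(v_i^\top Rz_i)^2}{z_i^\top(I+2tR^\top R)z_i}\ge\frac{(\sigma_i-1)^2}{1+2t(\sigma_i+1)^2}.
\]
For $\sigma_i\ge3$ we have $(\sigma_i-1)^2\ge(\sigma_i+1)^2/4$. Integrate against $\nu$ and compare with \eqref{eq:wi}.
\end{proof}

We use the potential
\[
\Phi(E)=\tr\varphi(E^\top E),\qquad\varphi(x)=e^{x/9}-1 .
\]

\begin{lemma}\label{lem:pot}
It holds that $\EE\,\Phi(E_+)\le\Phi(E)+1$.
\end{lemma}
\begin{proof}
We may assume that $R\ne0$, so that $u$ is a unit vector almost surely. Put $S=E^\top E$, $Q=I-uu^\top$ and $b=D^\top u$. By \eqref{eq:gram} and $E^\top QE\preceq S$,
\[
E_+^\top E_+=E^\top QE+bb^\top\preceq\tfrac12E^\top QE+\tfrac12(S+2bb^\top).
\]
Lemma~\ref{lem:matrix}(a) gives
\begin{equation}\label{eq:split}
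2\Phi(E_+)\le\tr\varphi(E^\top QE)+\tr\varphi(S+2bb^\top).
\end{equation}

\textbf{The first term.} The matrices $E^\top QE$ and $QEE^\top Q$ have the same eigenvalues. The latter has an orthonormal eigenbasis $u,y_1,\dots,y_{n-1}$, with eigenvalue $0$ at $u$. By $\varphi(0)=0$ and Jensen's inequality,
\[
\tr\varphi(E^\top QE)=\sum_j\varphi(y_j^\top EE^\top y_j)\le\sum_jy_j^\top\varphi(EE^\top)y_j=\Phi(E)-u^\top\varphi(EE^\top)u .
\]
The expectation of the right side is $\Phi(E)-\sum_i\varphi(\sigma_i^2)\,v_i^\top Wv_i$.

\textbf{The second term.} Since $\norm b\le1$ and $e^{2/9}<5/4$, we have $\exp(2bb^\top/9)\preceq I+bb^\top/4$. Lemma~\ref{lem:matrix}(b) then gives
\[
\tr\varphi(S+2bb^\top)\le\Phi(E)+\tfrac14b^\top e^{S/9}b .
\]
We have $\lambda_i(D^\top WD)\le\lambda_i(W)$ and $\tr W=1$. So Lemma~\ref{lem:matrix}(c) shows that
\[
\EE\,b^\top e^{S/9}b=\tr\big(D^\top WD\,e^{S/9}\big)\le\sum_i\lambda_i(W)e^{\sigma_i^2/9}=1+\sum_i\lambda_i(W)\varphi(\sigma_i^2).
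\]

Substituting both estimates in \eqref{eq:split}, we find
\[
2\big(\EE\,\Phi(E_+)-\Phi(E)\big)\le\frac14+\sum_i\varphi(\sigma_i^2)\Big(\frac{\lambda_i(W)}4-v_i^\top Wv_i\Big).
\]
The terms with $\sigma_i\ge3$ are nonpositive by Lemma~\ref{lem:W}. The other terms have $\varphi(\sigma_i^2)\le e-1$, so their sum is at most $(e-1)/4$. The right side is therefore at most $e/4$.
\end{proof}

\begin{thm}\label{thm:rup}
Let Assumption~\ref{ass:con} hold. For an integer $K\ge1$ and $p\in(0,1)$, put $\Lambda=\sqrt{\ln(1+K/p)}$. For every $x_0$, the random version satisfies
\begin{equation}\label{eq:rup}
\max_{k\le K}\norm{B_k-I}\le3q\Lambda
\end{equation}
with probability at least $1-p$. If $12q\Lambda\le1$, then on the same event $r_{k+1}\le6q\Lambda\,r_k\le r_k/2$ for all $k\le K$.
\end{thm}
\begin{proof}
The matrices $E_k$ and $D_k$ are determined by $s_0,\dots,s_{k-1}$. Also, \eqref{eq:E} is preserved when all matrices are divided by $q$. By Lemma~\ref{lem:pot}, $X_k=\Phi(E_k/q)+K-k$ is a nonnegative supermartingale for $0\le k\le K$, and $X_0=K$. The maximal inequality gives $\PP(\max_kX_k\ge K/p)\le p$. Outside this event, $\varphi(\norm{E_k}^2/q^2)<K/p$ for all $k\le K$, which gives \eqref{eq:rup}. The last claim follows from \eqref{eq:step} and $\Lambda\ge\sqrt{\ln2}>0.83$.
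\end{proof}

\begin{cor}\label{cor:radius}
Suppose in addition that Assumption~\ref{ass:lip} holds, that $28q\Lambda\le1$, and that $Mr_0\le2^Kq$. Then, with probability at least $1-p$, we have $r_{k+1}\le r_k/2$ for all $k\ge0$.
\end{cor}
\begin{proof}
Work on the event \eqref{eq:rup}. Let $k\ge K$, and suppose that all steps before step $k$ halve the error. Then $Mr_t\le2^{K-t}q$ for $t\le k$. By \eqref{eq:det} with $A=J_*$,
\[
\norm{B_k-J_*}^2\le(3q\Lambda+q)^2+\tfrac43q^2 .
\]
Hence $\norm{E_k}\le(3\Lambda+3.2)q\le7q\Lambda\le1/4$. By \eqref{eq:step}, step $k$ also halves the error.
\end{proof}

\begin{remark}
For fixed $p$ and small $q$, the corollary allows $Mr_0$ up to $\exp(\exp(cq^{-2}))$ in every dimension. The local theorem of \cite{YLCZ}, which does not assume a contraction, requires $Mr_0=\cO(1/n)$ on this class. The function constructed in Theorem~\ref{thm:cycle} has $r_0=1$, $M=\cO(m^m)$ and $m=\Theta(q^{-2})$, so we may take $K=\cO(m\ln m)$. Thus, as $q\to0$, the random version converges with probability $1-\exp(-\Omega(q^{-2}))$ on the same problem, and from the same point, on which the greedy version cycles.
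\end{remark}

\subsection{Growth Under Adaptively Chosen Jacobians}

Let $L\ge6$ be the even absolute constant of Lemma~\ref{lem:compress}. Fix an integer $T\ge1$, and put
\[
j_t=L^{T+1-t}\quad(0\le t\le T),\qquad m=j_0 .
\]
Let $\cC_t$ be the set of $m\times m$ matrices whose singular values satisfy
\[
\sigma_{j_t}^2\ge100+t/2,\qquad\sigma_1^2-\sigma_{j_t}^2\le1,\qquad\sigma_i\le10\ \text{ for }i>j_t .
\]
These sets are closed and nonempty, and $10I_m\in\cC_0$. The next lemma gives up most of the large singular values in order to raise the remaining ones.

\begin{lemma}\label{lem:round}
Let $t<T$ and $E\in\cC_t$. There is a matrix $D$ with $\norm D\le10$ such that $j_t-j_{t+1}$ random updates \eqref{eq:E}, starting from $E$ and all using $D$, end in $\cC_{t+1}$ with probability at least $1-2e^{-j_{t+1}}$.
\end{lemma}
\begin{proof}
Write $j=j_t$ and $j'=j_{t+1}$. The law of the recursion is equivariant under orthogonal transformations on the left and on the right. We may thus assume that $E=\Sigma\oplus E'$, where $\Sigma$ is the diagonal matrix of the $j$ largest singular values and $\norm{E'}\le10$. Put $\lambda=\tr(\Sigma^2)/j$ and $\Xi=\Sigma-\sqrt\lambda\,I$. Then
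\[
\lambda\ge100+t/2,\qquad\|\Sigma^2-\lambda I\|\le1,\qquad\norm\Xi\le1/20 .
\]
As $j$ is even, there is a skew-symmetric orthogonal $j\times j$ matrix $V$. Choose
\[
D=(\Xi+V)\oplus E',\qquad\text{so that}\qquad R=E-D=(\sqrt\lambda\,I-V)\oplus0 .
\]
The first block of $R$ is $\sqrt{\lambda+1}$ times an orthogonal matrix. The vectors $Rs_i$ are therefore independent isotropic Gaussian vectors in $\RR^j$.

While $D$ is constant, the recursion reads $R_{i+1}=(I-u_iu_i^\top)R_i$. So the $u_i$ are the Gram--Schmidt orthonormalization of the $Rs_i$. After $j-j'$ steps, the projector $P$ onto their span in $\RR^j$ is uniformly distributed. We can write $I_j-P=ZZ^\top$, where $Z$ is uniform among the $j\times j'$ matrices with orthonormal columns. The resulting matrix is $A\oplus E'$, where
\[
A=ZZ^\top\Sigma+P(\Xi+V),\qquad\norm{Ay}^2=\|Z^\top\Sigma y\|^2+\norm{P(\Xi+V)y}^2 .
\]
Both $\Sigma^2-\lambda I$ and $V$ have trace zero and norm at most $1$. By Lemma~\ref{lem:compress}, with probability at least $1-2e^{-j'}$,
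\[
\|Z^\top\Sigma^2Z-\lambda I\|\le0.1,\qquad\|Z^\top VZ\|\le0.1 .
\]
On this event, $\norm A^2\le\lambda+0.1+1.05^2\le\lambda+1.3$. For a unit vector $y$ in the range of $Z$ we have $Py=0$, and hence
\begin{align*}
\|Z^\top\Sigma y\|^2&=\norm{\Sigma y}^2-\norm{P\Xi y}^2\ge\lambda-0.1-0.0025,\\
\norm{P(\Xi+V)y}&\ge\norm{Vy}-\|Z^\top Vy\|-\norm\Xi\ge0.85 .
\end{align*}
Thus $\norm{Ay}^2\ge\lambda+0.6$. It follows that the $j'$ largest squared singular values of $A$ lie in $[\lambda+0.6,\lambda+1.3]$. Since $A-(\Xi+V)$ has rank at most $j'$, the other singular values of $A$ are at most $1.05$. Therefore $A\oplus E'\in\cC_{t+1}$.
\end{proof}

\begin{remark}
Starting from $E_0=0$, the choice $D_k=10I_m$ gives $E_m=10I_m$ almost surely. After that, $T$ applications of Lemma~\ref{lem:round} take fewer than $m$ steps and fail with probability at most
\begin{equation}\label{eq:fail}
2\sum_{i\ge1}e^{-L^i}\le0.01 .
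\end{equation}
So in dimension $m$, adaptively chosen $D_k$ are amplified by $\Omega(\sqrt{\log m})$ within $2m$ steps. The argument uses only two properties of the Gaussian rule. It is orthogonally equivariant, and $u_k$ is uniform on the unit sphere of the range of $R_k$ when the nonzero singular values of $R_k$ are equal. For adaptively chosen $D_k$, the same growth therefore occurs if $s_k$ is refined by power iterations on $R_k^\top R_k$. It even occurs if $s_k$ is an exact top singular vector of $R_k$, with ties broken uniformly.
\end{remark}

\subsection{Growth Under Rounded Observations}

A fixed map sees only $x_k$, which does not contain the matrix $B_k$. We now restrict the choice of $D_k$ accordingly.

A \emph{probing strategy} in dimension $d$ with final step $N$ consists of a number $\rho>0$, indices $i_0,\dots,i_N\in\{1,\dots,d\}$, a finite Borel partition of $\RR^d$ into \emph{cells}, and a matrix $D(h)$ for every sequence $h$ of at most $N$ cells. We call such a sequence a \emph{history}. The strategy runs the random recursion \eqref{eq:E} from $E_0=0$ with $D_k=D(h_k)$, where $h_k$ lists the cells that contain
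\[
E_0\xi_0,\ \dots,\ E_{k-1}\xi_{k-1},\qquad\xi_t=e_{i_t}-\rho\,e_{i_{t+1}} .
\]
In particular, $h_0$ is empty. Such a strategy knows $E_k$ only approximately, so we need a continuity estimate that does not depend on $d$.

\begin{lemma}\label{lem:pert}
Apply one random update to $E$ and to $\tilde E$, with the same $D$ and the same $s$. For $p\in(0,1)$, with probability at least $1-2p$,
\[
\|E_+-\tilde E_+\|_F\le(1+2p^{-2})\,\|E-\tilde E\|_F .
\]
\end{lemma}
\begin{proof}
Put $\Delta=E-\tilde E$ and $\tilde R=\tilde E-D$, and let $u,\tilde u$ be the two update vectors. Then
\[
E_+-\tilde E_+=(I-uu^\top)\Delta+(\tilde u\tilde u^\top-uu^\top)\tilde R .
\]
The claim is clear if $\tilde R=0$. Otherwise, $(I-uu^\top)(\tilde R+\Delta)s=0$ gives
\[
\|\tilde u\tilde u^\top-uu^\top\|_F\le\sqrt2\,\|(I-uu^\top)\tilde u\|\le\sqrt2\,\norm{\Delta s}/\|\tilde Rs\| .
\]
By Markov's inequality, $\norm{\Delta s}\le\norm\Delta_F/p$ with probability at least $1-p$. The component of $s$ along a top right singular vector of $\tilde R$ is standard normal. Hence $\|\tilde Rs\|\ge p\|\tilde R\|$ with probability at least $1-p$. These bounds imply the claim.
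\end{proof}

\begin{lemma}\label{lem:probe}
Let $N=(T+2)m-L$ and $\rho_0>0$. In some dimension $d$, there is a probing strategy with final step $N$ such that
\[
\rho\le\rho_0,\qquad i_N=d,\qquad\norm{D(h)}\le10\ \text{ and }\ D(h)e_d=0\ \text{ for all }h .
\]
Moreover, each history $h$ of length $N$ can be assigned a matrix $\hat E(h)$ with $\|\hat E(h)\|^2\ge100+T/2$ so that, with probability at least $0.95$,
\begin{equation}\label{eq:known}
\|E_N-\hat E(h_N)\|\le1,\qquad\|E_{N+1}-\hat E(h_N)\|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,1)$, $\rho=\varepsilon$ and $d=m+\lceil\varepsilon^{-4}\rceil$. We regard $m\times m$ matrices as $d\times d$ matrices by padding with zeros. Divide the ball of radius $20\sqrt N$ into finitely many cells of diameter at most $\varepsilon$, and let its complement be one more cell. Fix a point in each cell. By \eqref{eq:frob}, we will have $\norm{E_k}_F\le10\sqrt N$ for $k\le N$, so all observed vectors lie in the ball.

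\textbf{The strategy.} Call a step \emph{idle} if it uses $D=\varepsilon(I_d-e_de_d^\top)$. The first $m$ steps use $D=10I_m$, and we put $\hat E_0=10I_m$. Then, for $t=0,\dots,T-1$, round $t$ has two parts.
\begin{enumerate}
\item Take $j_t-j_{t+1}$ steps with the matrix $D$ that Lemma~\ref{lem:round} assigns to $\hat E_t\in\cC_t$.
\item Take $m$ idle steps, with indices $i_k=1,\dots,m$ in this order. Let $Y$ be the $d\times d$ matrix whose first $m$ columns are the fixed points of the $m$ cells observed in these steps, and whose other columns are zero. Let $\hat E_{t+1}$ be a point of $\cC_{t+1}$ nearest to $Y$ in the Frobenius norm.
\end{enumerate}
These are $m+(m-L)+Tm=N$ steps, numbered $0,\dots,N-1$. Step $N$ is idle. All indices not yet specified equal $d$, and $\hat E(h_N)=\hat E_T$. Every choice depends only on cells observed at earlier steps, so this is a probing strategy. We now let $\varepsilon\to0$ with $T$ fixed.

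\textbf{Idle steps hardly change the matrix.} At an idle step,
\[
\norm{E_{k+1}-E_k}_F=\|R_k^\top u_k\|\le\varepsilon+\frac{\|E_k^\top R_ks_k\|}{\norm{R_ks_k}},\qquad\norm{R_ks_k}\ge\norm{D_ks_k}-\norm{E_ks_k}.
\]
The second moments of $\|E_k^\top R_ks_k\|$ and $\norm{E_ks_k}$ are bounded in terms of $N$ alone, because $\norm{E_k}_F$ and $\norm{R_k}$ are. Since $\varepsilon\sqrt{d-1}\to\infty$, we have $\norm{D_ks_k}\to\infty$ in probability. Hence $\norm{E_{k+1}-E_k}_F\to0$ in probability.

\textbf{The estimates stay accurate.} Let $\tilde E_{t+1}$ be the matrix that the first part of round $t$ would produce if it started from $\hat E_t$, with the same Gaussian vectors. Let $\cG$ be the event that $\tilde E_t\in\cC_t$ for all $1\le t\le T$. Apply Lemma~\ref{lem:round} conditionally on the past. Together with \eqref{eq:fail}, it gives $\PP(\cG)\ge0.99$.

Call a random matrix $X$ \emph{negligible} if $\mathbf 1_{\cG}\norm X_F\to0$ in probability. Let $E^{(t)}$ be the actual matrix after $t$ rounds. We show by induction that $E^{(t)}-\hat E_t$ is negligible. For $t=0$ it vanishes almost surely.

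Assume the claim for $t$, and let $E'$ be the actual matrix after the first part of round $t$. For any fixed $p$, at most $m$ applications of Lemma~\ref{lem:pert} give
\[
\|E'-\tilde E_{t+1}\|_F\le(1+2p^{-2})^m\,\|E^{(t)}-\hat E_t\|_F
\]
with probability at least $1-2mp$. Since $p$ is arbitrary, $E'-\tilde E_{t+1}$ is negligible. By the estimate for idle steps, so is $E_k-\tilde E_{t+1}$ throughout the second part of the round, and so is $E^{(t+1)}-\tilde E_{t+1}$.

The column of $Y$ recorded at step $k$ differs from $E_ke_{i_k}$ by at most $\varepsilon(1+10\sqrt N)$. Both $Y$ and $\tilde E_{t+1}$ vanish outside their first $m$ columns. Hence $Y-\tilde E_{t+1}$ is negligible. On $\cG$, the choice of $\hat E_{t+1}$ gives
\[
\|\hat E_{t+1}-\tilde E_{t+1}\|_F\le2\,\|Y-\tilde E_{t+1}\|_F .
\]
This completes the induction.

Finally, $E_N=E^{(T)}$ and step $N$ is idle. So \eqref{eq:known} holds with probability at least $0.95$ once $\varepsilon\le\rho_0$ is small enough.
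\end{proof}

\subsection{A Matching Lower Bound on a Smooth Contraction}

We now combine the preceding lemmas to obtain a single map on which \AAA, with exact Jacobians, carries out the probing strategy.

\begin{thm}\label{thm:rlow}
There are absolute constants $c$ and $K_0$ such that the following holds for all $q\in(0,1)$ and $K\ge K_0$. There are a dimension $n$, a map $F\in C^\infty(\RR^n,\RR^n)$, a point $x_0$ and an index $k\le K$ with these properties:
\begin{enumerate}
\item $F$ satisfies Assumption~\ref{ass:con}, has bounded second derivatives, and has $J_*=I$.
\item With probability at least $9/10$, the random version is defined up to $x_{k+1}$ and satisfies
\[
\norm{B_k-I}\ge cq\sqrt{\ln K},\qquad r_{k+1}\ge cq\sqrt{\ln K}\;r_k>0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Put $K_0=3L^2$, and let $T\ge1$ be the largest integer with $(T+2)L^{T+1}\le K$. Then $K<(T+3)L^{T+2}\le L^{5T}$, so $T\ge\ln K/(5\ln L)$. Let $C_1\ge1$ bound $\norm{\nabla\chi}$. Take the strategy of Lemma~\ref{lem:probe} with $\rho_0=q/(6C_1)$. Note that $N+1\le K$. In this proof, $E_k$ denotes the $d\times d$ matrix generated by that strategy.

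Let $\kappa=q/20$ and $n=2d+1$, and write $x=(y,w,z)\in\RR^d\times\RR^d\times\RR$. The block $y$ will count the steps, $w$ will hold the latest observation, and $z$ will store the earlier ones. Put $y_k=\rho^ke_{i_k}$ for $k\le N$, $y_{N+1}=0$, and $x_0=(y_0,0,0)$.

\textbf{Reading the history.} By inner regularity of Borel probability measures, we can choose a compact subset of each cell so that, with probability at least $0.95$, every $E_k\xi_k$ with $k<N$ lies in one of these subsets. Let $\mathcal A$ be the event that this holds together with \eqref{eq:known}. Then $\PP(\mathcal A)\ge0.9$.

For each cell $\omega$, choose a smooth $\phi_\omega:\RR^d\to[0,1]$ that equals $1$ near its compact subset, with the supports compact and pairwise disjoint. Give the histories distinct integer labels $\ell(h)$. Let $\gamma_k$ and $\tau_k$, $0\le k\le N$, be numbers in $(0,\rho^k/2)$, to be chosen below. For the empty history put $\pi_\emptyset=1$. For a history $h=(h',\omega)$ of length $k\ge1$, put
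\[
\pi_h(w,z)=\phi_\omega\Big(\frac w{\kappa\rho^{k-1}}\Big)\,\chi\Big(\frac z{\gamma_{k-1}}-\ell(h')\Big).
\]
At any point, at most one $\pi_h$ of a given length is nonzero.

\textbf{The map.} For $|h|<N$, put $b(h)=(0,0,\ell(h))$. For $|h|=N$, put $b(h)=(a(h),\kappa\hat E(h)a(h),0)$, where $a(h)$ is a unit top right singular vector of $\hat E(h)$.

Choose a smooth $g:[0,\infty)\to\RR$ with $|g'|\le1$, $g(r)=r$ near $0$, and $g(r)=0$ for $r\ge1/2$. Put $\psi_k(y)=\tau_k\,g(\norm y/\tau_k)\,y/\norm y$, with $\psi_k(0)=0$. This map is smooth and equals the identity near $0$. It vanishes for $\norm y\ge\tau_k/2$ and is bounded by $\tau_k$. Its Jacobian has norm at most $1$, since it is symmetric with eigenvalues of the form $g'(r)$ and $g(r)/r$.

Define $F(x)=x-G(x)$, where $G=\sum_{k=0}^NG_k$ and
\begin{align*}
G_k(x)={}&\chi\Big(\frac{y-y_k}{\rho^k}\Big)(y_{k+1},0,0)+\gamma_k\,\chi\Big(\frac{y-y_k}{\rho^k}\Big)\sum_{|h|=k}\pi_h(w,z)\,b(h)\\
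&-\kappa\sum_{|h|=k}\pi_h(w,z)\,\big(0,\ D(h)\psi_k(y-y_k),\ 0\big).
\end{align*}
The support of $G_k$ lies in $\{\norm{y-y_k}\le\rho^k/2\}$. These sets are disjoint, since $\rho\le1/6$. We bound the Jacobians of the three terms of $G_k$.
\begin{itemize}
\item The first has norm at most $C_1\rho\le q/6$.
\item The second has norm at most $\gamma_k$ times a finite number that depends on $\gamma_{k-1}$ but not on $\gamma_k$. Choose $\gamma_0,\gamma_1,\dots$ in turn so that this product is at most $q/6$.
\item In the third, the derivative in $y$ has norm at most $10\kappa=q/2$. The derivative in $(w,z)$ has norm at most $\tau_k$ times a finite number independent of $\tau_k$. Choose $\tau_k$ so that this product is at most $q/6$.
\end{itemize}
Thus Assumption~\ref{ass:con} holds. Every derivative of $G$ is bounded. Since $G$ vanishes on $\{\norm y<\rho^N/2\}$, we have $x_*=0$ and $J_*=I$.

\textbf{The run.} Drive the strategy by the $y$-blocks of the Gaussian vectors $s_k$ drawn by \AAA, and work on the event $\mathcal A$. For a $d\times d$ matrix $A$, let $\iota(A)$ be the linear map $(y,w,z)\mapsto(0,Ay,0)$. We claim that, for $1\le k\le N$,
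\begin{equation}\label{eq:run}
B_k=I+\kappa\,\iota(E_k),\qquad x_k=\big(y_k,\ \kappa\rho^{k-1}E_{k-1}\xi_{k-1},\ \gamma_{k-1}\ell(h_{k-1})\big).
\end{equation}
Suppose that $k=0$, or that \eqref{eq:run} holds for some $k\le N$. Near $x_k$, the cutoff $\chi((y-y_k)/\rho^k)$ and the function $\pi_{h_k}$ equal $1$, and $\psi_k(y-y_k)=y-y_k$. Hence
\[
G(x_k)=(y_{k+1},0,0)+\gamma_kb(h_k),\qquad J(x_k)=I+\kappa\,\iota(D(h_k)).
\]
So $B_k-J(x_k)=\kappa\,\iota(E_k-D(h_k))$, and the \AAA{} update gives $B_{k+1}=I+\kappa\,\iota(E_{k+1})$. Since $\iota(E_k)^2=0$, we have $B_k^{-1}=I-\kappa\,\iota(E_k)$, and therefore
\begin{equation}\label{eq:next}
x_{k+1}=G(x_k)+\kappa\,\iota(E_k)\big(x_k-G(x_k)\big).
\end{equation}
For $k<N$ we have $y_k-y_{k+1}=\rho^k\xi_k$, so \eqref{eq:next} gives \eqref{eq:run} for $k+1$. This proves the claim. The case $k=N$ also gives $B_{N+1}=I+\kappa\,\iota(E_{N+1})$.

\textbf{The last two steps.} Write $\hat E=\hat E(h_N)$ and $a=a(h_N)$. Every $D(h)$ annihilates $e_d$, and by \eqref{eq:E} so does every $E_k$. As $i_N=d$, we have $E_Ny_N=0$. Thus \eqref{eq:next} gives
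\[
x_{N+1}=\gamma_N\big(a,\ \kappa(\hat E-E_N)a,\ 0\big).
\]
Since $\gamma_N<\rho^N/2$, the map $G$ vanishes at this point. The next step gives
\[
x_{N+2}=\gamma_N\,(0,\ \kappa E_{N+1}a,\ 0).
\]
By \eqref{eq:known} and $\|\hat E\|\ge10$, we have $\gamma_N\le r_{N+1}\le1.05\gamma_N$ and $\norm{E_{N+1}a}\ge0.9\|\hat E\|\ge0.9\sqrt{T/2}$. Consequently, both $\norm{B_{N+1}-I}$ and $r_{N+2}/r_{N+1}$ are at least $q\sqrt T/40$. The theorem follows with $k=N+1$.
\end{proof}

\begin{cor}\label{cor:horizon}
As $q\to0$, the restart horizon is $\Theta(q^{-2})$ for the greedy version and $\exp(\Theta(q^{-2}))$ for the random version.
\end{cor}
\begin{proof}
Let $q\le1/8$. By Lemma~\ref{lem:basic}, every step $k\le1/(16q^2)$ halves the error. In the example of Theorem~\ref{thm:cycle}, the last step of the period increases it. This settles the greedy version.

For the random version, Theorem~\ref{thm:rup} with $p=1/2$ applies whenever $1+2K\le\exp(q^{-2}/144)$. In the other direction, Theorem~\ref{thm:rlow} gives an increase of the error with probability at least $9/10$ as soon as $K\ge K_0$ and $cq\sqrt{\ln K}>1$.
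\end{proof}

\begin{remark}
Theorem~\ref{thm:rlow} puts no upper limit on $q\sqrt{\ln K}$. However small $q$ is, one step of the random version can multiply the error by an arbitrarily large factor. The theorem does not show that the random version fails to converge. We have also not estimated the dimension of the example.
\end{remark}

\section{Conclusion}

We have determined how long \AAA, started from the identity, is guaranteed to decrease the error on smooth $q$-contractions of arbitrary dimension. The two versions have nearly the same guarantees in \cite{YLCZ}, but their restart horizons differ exponentially. The greedy version can cycle with period $\cO(q^{-2})$, and its threshold for global convergence has order $n^{-1/2}$. The random version keeps its approximate Jacobian within $\cO(q\sqrt{\log K})$ of the identity for $K$ steps with high probability, and this order cannot be improved uniformly in the dimension. It remains open whether, for some absolute $q>0$, the random version converges almost surely on every smooth $q$-contraction.

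\appendix
\section{Useful Lemmas}

\begin{lemma}[Standard trace inequalities \cite{Bha,Car}]\label{lem:matrix}
Let $A$ and $A'$ be real symmetric matrices of the same size.
\begin{enumerate}
\item[(a)] If $\varphi:\RR\to\RR$ is increasing and convex, then $A\mapsto\tr\varphi(A)$ is convex and is increasing for the order $\preceq$.
\item[(b)] (Golden--Thompson) $\tr e^{A+A'}\le\tr(e^Ae^{A'})$.
\item[(c)] $\tr(AA')\le\sum_i\lambda_i(A)\lambda_i(A')$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Theorem 5.2.7 of \cite{Ver}]\label{lem:conc}
There is an absolute constant $c_0>0$ such that the following holds. If $U$ is uniform on $SO(j)$ and $\phi:SO(j)\to\RR$ is $1$-Lipschitz in the Frobenius norm, then $\PP(|\phi(U)-\EE\phi(U)|\ge t)\le2e^{-c_0jt^2}$ for all $t>0$.
\end{lemma}

\begin{lemma}\label{lem:compress}
There is an even absolute constant $L\ge6$ with the following property. Let $j=Lj'$ with $j'\ge1$ an integer, and let $A\in\RR^{j\times j}$ satisfy $\norm A\le1$ and $\tr A=0$. If $Z$ is uniform among the $j\times j'$ matrices with orthonormal columns, then $\PP(\|Z^\top AZ\|>0.1)\le e^{-j'}$.
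\end{lemma}
\begin{proof}
Realize $Z$ as the first $j'$ columns of a uniform $U\in SO(j)$. The matrix $\EE[U^\top AU]$ commutes with $SO(j)$, and $j\ge3$, so it is a multiple of $I$. Its trace is zero, so it vanishes. For fixed unit vectors $a,b\in\RR^{j'}$, the function $a^\top Z^\top AZb$ thus has mean zero, and it is $2$-Lipschitz in $U$. By Lemma~\ref{lem:conc}, its modulus exceeds $1/20$ with probability at most $2e^{-c_0j/1600}$.

The unit sphere of $\RR^{j'}$ has a $\frac14$-net with at most $9^{j'}$ points, and $\|Z^\top AZ\|$ is at most twice the maximum of $|a^\top Z^\top AZb|$ over pairs of net points. The probability in question is therefore at most $2\cdot81^{j'}e^{-c_0Lj'/1600}$. This is at most $e^{-j'}$ when $L$ is large enough.
\end{proof}

\end{document}
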